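# Recommending Overlapping Paths: What Does It Cost to Be Followed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Navigation platforms learn road conditions from the users they route. Li, Courcoubetis and Duan showed that, with one fixed path and one two-state Markov path, a platform that hides past reports can route optimally and still be followed. We ask how much of this survives on an arbitrary network. As in their model, there is no congestion, no payment is made, and a user knows only the steady state and her own recommendation. The network has $k$ independent, nonnegatively autocorrelated two-state links, whose states last at most $\tau$ slots on average. The price of stability (PoS) compares the best incentive compatible average cost with the optimal one.

If users observe link states exactly, we prove that $\mathrm{PoS}\le(k\log\tau)^{O(1)}$ on every network. A polynomial in $k$ is necessary, since the PoS can exceed $k/66$. If the network size is unrestricted, the worst-case PoS is $\tau^{1-o(1)}$, which nearly matches the loss of a platform that learns nothing. If users report only noisy hazards, we prove that $\mathrm{PoS}\le k^{O(k)}$, whatever the costs, the noise and $\tau$. Both mechanisms are exactly incentive compatible. We do not claim that they can be computed efficiently.

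## I. Introduction

A navigation platform knows the condition of a road only if somebody has driven there recently. It must therefore send some users along roads that they would avoid if they knew what it knows. Li, Courcoubetis and Duan [1] found a remedy for two paths. The platform keeps the reports to itself and announces only a path. A user cannot tell whether she is exploring or exploiting, and she prefers to follow the optimal policy.

Real paths overlap, and this creates a new obstacle. The cheapest way to inspect a link may be a trip that is never worth making for its own sake. A user who is offered that trip knows that she is exploring, and she refuses. Each exploratory trip must thus be disguised as a useful one. Which trips are useful depends in turn on what is explored, and links may change on very different time scales. It is not evident that the resulting loss is bounded, even on a fixed network.

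Earlier work does not bound this loss. Incentivized exploration was introduced for fixed unknown rewards in [2], [3]. It was extended to overlapping actions in [4], [5], where Thompson sampling becomes incentive compatible after an initial phase whose length depends on the prior. On changing roads, exploration never ends. Changing rewards are treated in [6], which obtains approximate incentive compatibility when every action has a fair chance of being best. That assumption excludes the trips just described. Dynamic routing with congestion is studied in [7]–[9], on parallel paths and on series of them.

Our main contributions, for the link model of [1], are:

- **A polynomial guarantee on every network.** With exactly observed links, $\mathrm{PoS}=O(k^8\log^{11}\tau)$ (Theorem 5). A myopic platform can lose a factor of order $\sqrt\tau$ even on two paths.
- **Limits of information restriction.** The PoS can be linear in $k$ while $\tau$ is polynomial in $k$ (Proposition 3). Hence the worst case over exactly observed instances with $\tau\le2^k$ is $k^{\Theta(1)}$. Over networks of all sizes it is $\tau^{1-o(1)}$ (Propositions 2 and 4).
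- **A guarantee that depends on $k$ alone.** With arbitrarily noisy hazard reports, $\mathrm{PoS}\le k^{O(k)}$ (Theorem 8).

Several ingredients have precedents. Hiding explorers among exploiters comes from [2], [3], basing their recommendations on fabricated histories from [10], and using self-contained parts of the history from [11]. Charging costs to the information gained follows the spirit of [12].

Section II gives the model and Section III the lower bounds. Section IV presents the main mechanism, and Section V treats noisy reports. Section VI concludes.

## II. System Model and Problem Formulation

### A. Network Model

In each slot $t=1,2,\dots$, one user travels from the origin to the destination of a finite directed network and pays the sum of her link costs. A deterministic link $e$ costs $\ell_e\ge0$. The other links form a set $U$ of size $k\ge1$.

Each $e\in U$ has a state $X_e(t)$, equal to $0$ (state L) or $1$ (state H). These states are independent, stationary, irreducible Markov chains, unaffected by traffic. A user on $e$ pays a nonnegative base cost, plus $c_e>0$ if she meets a hazard. Given the states, hazards are independent, with probability $p_{H,e}$ in H and $p_{L,e}<p_{H,e}$ in L. The mean cost is thus $\ell_e+M_eX_e(t)$, where
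$$\ell_e\ge c_ep_{L,e},\qquad M_e=c_e(p_{H,e}-p_{L,e}).$$
Users report their hazards link by link. A link is *exactly observed* if $p_{L,e}=0$ and $p_{H,e}=1$. We set $M_e=0$ for deterministic links.

**Assumption 1.** The self-transition probabilities of each chain satisfy $\rho_e:=q_{LL}+q_{HH}-1\ge0$.

Put $\kappa_e=1-\rho_e$, $\pi_e=\Pr[X_e(t)=1]$ and $\mu_e=\pi_eM_e$. The chain can be generated by redrawing its state from the stationary law with probability $\kappa_e$ in each slot. Slot 1 counts as a redraw, and each redraw starts a new *spell*. We let $\tau\ge2$ be such that all switching probabilities are at least $1/\tau$.

### B. Platform Information Model

A policy chooses the path $A_t$ using past reports and private coins. We consider policies for which the time-averaged law of $(A_t,X(t))$ converges. Let $c_P(t)=\sum_{e\in P}(\ell_e+M_eX_e(t))$. The cost of a policy is the long-run average of $E[c_{A_t}(t)]$.

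**Definition 1.** A policy is *incentive compatible* (IC) if, for all paths $P$ and $Q$,
$$\lim_{T\to\infty}\frac1T\sum_{t\le T}E\big[\mathbf 1\{A_t=P\}\,(c_P(t)-c_Q(t))\big]\le0 .$$

This is the steady-state notion of [1]. Let $\lambda^*$ and $\lambda_{IC}$ be the infimal costs over all policies and over IC policies. Borrowing the term from [13], we set $\mathrm{PoS}=\lambda_{IC}/\lambda^*$, with $0/0=1$. Richer messages at departure cannot lower $\lambda_{IC}$, because each message can be replaced by the path it induces.

To build an IC policy, we give a $T$-slot policy and restart it every $T$ slots with an empty memory. It suffices to split its users into classes so that each class takes one path, and that path minimises the expected total cost of the class.

A *log* is a selection of reports, called *records*, in which the decision to record depends only on earlier records and independent coins. The likelihood of a log factorises over links. Given the log, the links therefore remain independent. The *belief* $x_e(t)$, the probability of H given the records before $t$, depends only on the records of $e$.

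The *renewal sum* of times $t_1<\dots<t_n$ is $1+\sum_{i\ge2}(1-\rho_e^{t_i-t_{i-1}})$, and that of the empty set is $0$. It is the expected number of spells meeting these fixed times. It is therefore monotone and subadditive, and one extra time adds at most 1. Let $R_e$ be the expected renewal sum of the times up to $T$ at which a log records $e$.

**Lemma 1.** *Let $e$ be exactly observed.*

(a) *If its latest record has value $o$ and age $a$, the belief is $\pi_e(1-\rho_e^a)+o\rho_e^a$. With no record, take $a=\infty$.*

(b) *In expectation, $R_e$ spells contain a record, and $\pi_eR_e$ of them have state H. Hence the recorded trips cost at least $\mu_eR_e$ on $e$.*

(c) *The sum of $\min(x_e,1-x_e)$ over the record times has mean at most $3\pi_eR_e$. The total variation of $x_e$ has mean at most $8\pi_eR_e$.*

*Proof.* Given the log, no redraw has occurred since the latest record with probability $\rho_e^a$. Otherwise the state is a fresh draw. This gives (a) and (b).

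For (c), let $x'$ be the belief at the end of a slot. It drifts by $\kappa_e|x'-\pi_e|$ before the next slot. Since $Ex'=\pi_e$, part (a) gives
$$E|x'-\pi_e|=2E(\pi_e-x')^+\le2\pi_eE\rho_e^a .$$
Summing over slots, the expected total drift is at most $2\pi_eR_e$. At a record, $\min(x_e,1-x_e)$ is at most the drift since the previous record, or at most $\pi_e$ if there is none. Finally, a record moves the belief by $2x_e(1-x_e)$ on average. ∎

## III. Limits of Information Restriction and PoS

**Proposition 2.** *Some path has mean cost at most $\tau\lambda^*$ in every state. In particular, $\mathrm{PoS}\le\tau$.*

*Proof.* Every belief is at least $\kappa_e\pi_e\ge1/\tau$, so $\lambda^*\ge\tau^{-1}\min_P\sum_{e\in P}(\ell_e+M_e)$. Always recommending the path of least stationary mean cost is IC. ∎

A myopic platform can lose a power of $\tau$ on two paths. Take a fixed path of cost 1 and an exactly observed link with $\ell=0$ and $\mu=2$. Let the link enter H with probability $1/\tau$ and leave it with probability $1/\sqrt\tau$. The myopic platform never tries it. A policy that returns to it every $\lceil\sqrt\tau\rceil$ slots and leaves after a hazard costs $O(1/\sqrt\tau)$.

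On two paths, hiding the reports removes this loss [1]. On general networks it does not.

**Proposition 3.** *For every even $k$ there is an exactly observed instance with $\tau=O(k^{12})$ and $\mathrm{PoS}>k/66$.*

*Sketch of Proof:* Each of $k/2$ branches starts with a link that is seldom clear. It ends with a link that is cheap in continuous use but costly to try afresh. The optimal platform inspects the first links through dominated bypasses. An IC platform must also pay for each second link, which cancels its gain. The proof is in Appendix A.

**Proposition 4.** *For all large $\tau$ there is an acyclic, exactly observed instance with $\mathrm{PoS}=\Omega(\tau/\log^6\tau)$.*

*Sketch of Proof:* The optimal platform searches a deep tree by cheap detours and finds a leaf that stays cheap to reach for a long time. The detours are dominated. An IC platform must drive to a leaf on every attempt, and each new leaf is costly to try. The proof is in Appendix B.

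## IV. Information Restriction Mechanism for General Networks

**Theorem 5.** *Under Assumption 1, every network with $k$ exactly observed stochastic links satisfies*
$$\mathrm{PoS}\le C\,k^8\log^{11}\tau ,$$
*where $C$ is an absolute constant.*

The mechanism sends each explorer along the path of a randomly drawn future user. This works only if enough future users take the link to be inspected. We guarantee it by letting the platform optimise against a fictitious fee for each inspection, so that it never inspects a link that few users will take.

By Proposition 2 we may assume $\lambda^*>0$. Fix a *benchmark* policy of cost $\lambda$. We imagine it running on the same link states, with independent coins and unseen by the platform. Put
$$J=\lceil\log_2\tau\rceil,\quad N=20k(J+1),\quad \Lambda=(J+1)\big(k(J+1)N+1\big),\quad n_e=\lceil1/\kappa_e\rceil .$$
Choose a multiple $T\ge4^J$ of $\Lambda$ so large that the benchmark's expected cost up to $T$ is at most $2\lambda T$. Only slots $1,\dots,T$ are considered.

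### A. The Mechanism

**Rounds and tiers.** The slots form *rounds* of length $\Lambda$. In each round, *tiers* $r=0,\dots,J$ take turns. A turn consists of one *group* of $N$ consecutive slots for each pair $(j,e)\in\{0,\dots,J\}\times U$, in order of decreasing $j$, followed by one *main slot*. A *test* in group $(j,e)$ records $X_e$ at a uniformly random slot of the group. All other reports are discarded.

A round is *open* for a tier if no lower tier has served it, in the sense defined below. A tier acts only in open rounds. Its *inherited log* consists of all records of the lower tiers, so no tier affects a lower one. We construct the tiers in increasing order. Fix $r$ and put $\theta=\theta_r=2^r\lambda$.

**Blocks.** The tier keeps a clock $\Gamma$, starting at 0. The clock advances by 1 when the tier's turn begins in an open round. It also advances by $M_e\min(x,1-x)/\theta$ at each inherited record of a link $e$, where $x$ is the inherited belief just before that record.

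Open rounds whose turns have the same value of $\lfloor\Gamma/2^j\rfloor$ form a *level-$j$ block*. Blocks are nested and are determined by the inherited log. A level-$j$ block has at most $2^j$ rounds. In its first round, the tier decides at the start of each group $(j,e)$ whether to test $e$. Such a test *belongs* to the block. There are no other tests.

**Views.** The tier's *view* consists of the time, the inherited log so far, and the records so far of tests belonging to blocks that contain the current round. Thus the tier forgets a test when its block ends.

Decisions are functions of views. A view determines the earlier views at which its tests were ordered, so its beliefs have product form and obey Lemma 1(a). Write $b_v(u)$ for the vector of expected link costs at slot $u$ given view $v$. For any cost vector $z$, write $z(P)=\sum_{e\in P}z_e$.

**Permitted tests.** At a level-$j$ decision on $e$ at time $s$, let $y$ be the belief in the view and $x$ the inherited belief. The test is *permitted* if all of the following hold:

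- (T1) $M_e>4N^22^j\theta$.
- (T2) $y\le Nx$ and $1-y\le N(1-x)$.
- (T3) Given the inherited log, the benchmark uses $e$ during $[s,s+n_e]$ with probability at least $1/N$.

**Serving a round.** For the view $h$ at the main slot $t$ of an open round, define
$$z_h=b_h(t)+\sum_{\text{own tests in }h}2^{-j}\sum_{u\in\text{group}}b_v(u).\tag{1}$$
Here $j$ is the level of the test and $v$ is the view at which it was ordered. Let $P_h$ minimise $z_h(P)$, with a fixed rule for ties. The tier *serves* the round if $z_h(P_h)\le kN^4\theta$, and it then recommends $P_h$ in the main slot.

**Choice of tests.** Assign a fictitious fee $2^{j+1}/N$ to each level-$j$ test. Among the finitely many strategies that make only permitted tests, the tier uses one that maximises
$$E[\text{number of rounds served}-\text{total fees}].\tag{2}$$

It remains to find users who will carry out the tests. Suppose the strategy orders a level-$j$ test of $e$ at view $v$. For each served main-slot view $h$ in that block, put
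$$\Omega_v(h)=2^{-j}\Pr[h\text{ occurs}\mid v].$$
The total mass of $\Omega_v$ is at most 1.

**Lemma 6.** *If $v$ has positive probability, then $\Omega_v\{h:e\in P_h\}\ge1/N$.*

*Proof.* Let $s$ be the time of $v$. Consider the later inherited records of $e$ after whose clock advance $\lfloor\Gamma/2^j\rfloor$ is still unchanged. Whether a record is of this kind is known before it is read. Call it a *surprise* if it differs from the value that the inherited belief makes more likely, with ties resolved to L.

Fix the future of the other links and the coins of the lower tiers. If $X_e(s)$ followed the inherited belief, a union bound would limit the probability of a surprise to the expected sum of $\min(x,1-x)$ over these records. By the definition of the clock and (T1), this sum is at most $2^j\theta/M_e<1/(4N^2)$. By (T2), the probability of a surprise given $v$ is at most $1/(4N)$.

Now modify the strategy from $v$ to the end of the block. Draw an independent trajectory $X'_e$ from the belief at $v$. Follow the original strategy, but read every test of $e$ from $X'_e$ instead of performing it. Permission to test another link does not depend on the tier's own records of $e$, so the modified strategy is admissible. Nothing outside the block changes.

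Evaluate the following quantity on the apparent history, which includes any simulated records. Let $G$ be the number of rounds of the block served by paths avoiding $e$, minus the fees for subsequent tests of other links in the block. These fees total at most $k(J+1)2^{j+1}/N$, so $|G|\le2^j$.

Consider also a reference run, in which the inherited records of $e$ are forced to their more likely values. Barring a surprise, the original run agrees within the block with the reference run whose own tests read $X_e$. Likewise, the modified run agrees with the reference run whose own tests read $X'_e$. These two reference runs have the same law. Hence the two values of $E[G\mid v]$ differ by at most $2\cdot2^{j+1}/(4N)=2^j/N$.

In the modified run, a round that appears to be served by a path avoiding $e$ is truly served. Indeed, the beliefs about other links are correct, and omitted tests only remove terms from (1). The modified run therefore earns at least $G$.

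The original run earns at most $G-2^{j+1}/N$, plus the number of rounds served through $e$. Randomisation cannot improve on the optimum of (2). So the expected number of rounds served through $e$ is at least $2^j/N$. ∎

**Scouts and ordinary users.** Let $\Omega'$ be $\Omega_v$ conditioned on $e\in P_h$. The slot chosen for the record draws $h$ from $\Omega'$. Every other slot of the group draws from $(N\Omega_v-\Omega')/(N-1)$, which is a subprobability measure by Lemma 6. A user whose slot draws $h$ is a *scout*, and she is sent along $P_h$. The recorded trip therefore crosses $e$, as required.

All users other than scouts and served main-slot users are *ordinary*. Each gets a path of least expected cost given the records of all tiers so far.

### B. Incentive Compatibility

Whether a user is ordinary is determined by earlier records and coins. Her path is a best response given all of these.

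Now fix a tier and a served view $h$. Form one class from the main-slot user when $h$ occurs and all scouts who draw $h$. Consider a test in $h$, ordered at $v$. Given $v$, each slot of its group draws $h$ with probability $\Omega_v(h)$, independently of the link states. Moreover, $\Pr[v]\,\Omega_v(h)=2^{-j}\Pr[h]$.

The expected total cost of the class on any path $Q$ is therefore exactly
$$\Pr[h]\,z_h(Q).\tag{3}$$
This is minimised by $P_h$, so the policy is IC.

### C. Performance Analysis

For each $e$, cut time into *frames* of $n_e$ slots. Let $W_e$ count the frames in which the benchmark uses $e$. Choosing one use from every second such frame gives a renewal sum of at least $W_e/4$, because $\rho_e^{n_e}\le1/2$. By Lemma 1(b),
$$\sum_e\mu_eEW_e\le8\lambda T.\tag{4}$$

Consider one tier and one frame, and stop at the first decision on $e$ in the frame at which (T3) holds. Such a decision exists with probability at most $N$ times the probability that the benchmark uses $e$ in this frame or the next.

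If the frame contains two decisions on $e$, then $N<n_e$. So the records ordered in the frame are either a single record or lie within $2n_e$ slots. Their renewal sum is at most $1+2\kappa_en_e\le5$. Summing over frames and tiers, any strategies that make only permitted tests produce a combined log with
$$\sum_e\mu_eR_e\le K:=80N(J+1)\lambda T.\tag{5}$$

Let $D_r$ be the expected number of rounds open for tier $r$, and let $D_{J+1}$ be the expected number never served. Put $B=6(J+1)K$.

**Lemma 7.** *For $r=0,\dots,J$, we have $D_{r+1}\le D_r/4+B/\theta_r$.*

*Proof.* Consider the strategy that makes every permitted test. By optimality in (2), $D_{r+1}$ is at most the expected number of open rounds that this strategy fails to serve, plus its expected fees. We discard three kinds of rounds and show that it serves the rest.

*Step 1: expensive benchmark trips.* Discard a round if, at its main slot, the benchmark pays more than $\theta$ or uses a link with $M_e>\tau\theta$. Each use of such a link has conditional expected cost above $\theta$, since beliefs are at least $1/\tau$. In expectation we discard at most $4\lambda T/\theta$ rounds.

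*Step 2: missed links.* Discard a block if, at one of its decisions on some $e$, either of the following happens:

- (T2) fails.
- (T3) fails, although the benchmark does use $e$ during $[s,s+n_e]$.

Given the inherited log, $y$ has mean $x$. By Markov's inequality, each decision causes a discard with conditional probability at most $3/N$. Including fees, a level-$j$ block thus contributes at most $5k2^j/N$ in expectation.

There are at most $1+\Gamma/2^j$ level-$j$ blocks, where $\Gamma$ is now the final clock value. By Lemma 1(c) and (5), $E\Gamma\le D_r+3K/\theta$. Summing over levels, the total contribution is at most
$$\tfrac14\big(D_r+3K/\theta+2^J\big).$$

*Step 3: heavy blocks.* For each link $e$, place weights on slots as follows.

- (i) Put $\kappa_e\mu_e$ on each slot of every frame counted by $W_e$, and of the frame before it.
- (ii) Take each H spell recorded by this tier or a lower one, and let $u$ be the first slot after it. Put $M_e$ on $u$, and a further $2\kappa_eM_e\rho_e^{\,u'-u}$ on every $u'\ge u$.

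By (4), (5) and Lemma 1(b), the expected total weight is at most $32\lambda T+3K\le4K$.

The *span* of a block runs from the start of its first turn to its last main slot. Discard each level-$j$ block whose span carries weight above $2^j\theta$. Spans at one level are disjoint, so in expectation we discard at most $4(J+1)K/\theta$ rounds.

*Step 4: the remaining rounds are served.* Take such a round, with main slot $t$, view $h$ and benchmark path $A$. We claim that, for each stochastic $e\in A$, every belief $y$ about $e$ in a level-$j$ term of (1) satisfies
$$M_ey\le4N^22^{j+1}\theta.\tag{6}$$
Here the term $b_h(t)$ counts as level $-1$.

This is trivial unless $M_e>4N^22^{j+1}\theta$. In that case Step 1 gives $X_e(t)=0$ and $j+1\le J$, and (T1) holds at level $j+1$. Let $s$ be the time of the decision on $e$ in the level-$(j+1)$ block containing the round. By Step 2, either $e$ was tested then, or $t-s>n_e$.

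The belief $y$ refers to a slot after that group and no later than $t$. By Lemma 1(a),
$$M_ey=\mu_e(1-\rho_e^a)+oM_e\rho_e^a .$$
We bound both terms by weights on $[s,t]$.

The weights (i) on $[s,t]$ total at least $\mu_e\min(1,\kappa_e(t-s))$. This covers the first term, since either $a\le t-s$ or $t-s>n_e$.

Suppose $o=1$, and let $u$ be the first slot after the recorded spell. Then $u\le t$, because $X_e(t)=0$. If $u\ge s$, the weight $M_e$ on $u$ covers the second term. If $u<s$, then $e$ was not tested at $s$, so $t-s>n_e$. The weights (ii) on $[s,t]$ then total at least
$$2M_e\rho_e^{s-u}(1-\rho_e^{n_e})\ge M_e\rho_e^a .$$

Thus $M_ey$ is at most the weight on the span of the level-$(j+1)$ block. By Step 3 this is at most $2^{j+1}\theta$, which proves (6).

Step 1 also gives $\sum_{e\in A}\ell_e\le\theta$. Hence
$$z_h(A)\le\theta+4kN^2\theta+\sum_{j=0}^JkN2^{-j}\big(\theta+8kN^22^j\theta\big)\le kN^4\theta,$$
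and the round is served. Adding Steps 1–3, and using $2^J\theta\le K$ and $4\lambda T\le K$, proves the lemma. ∎

*Proof of Theorem 5.* We have $D_0\le T\le4B/\theta_0$. Lemma 7 and induction give $D_r\le4B/\theta_r$ for $r\le J+1$, where $\theta_{J+1}=2^{J+1}\lambda$. By (3), the scouts and served main-slot users together cost at most
$$\sum_{r=0}^JkN^4\theta_rD_r\le Z:=4(J+1)kN^4B .$$

Now consider an ordinary user, and use the beliefs of the combined log. In a served round, her cost is at most that of the serving path at its main slot, plus $\sum_eM_e$ times the variation of $x_e$ during the round. Summed over rounds, these two quantities have means at most $Z$ and $8K$, by Lemma 1(c) and (5).

In an unserved round, her cost is at most $\tau\lambda$ by Proposition 2, and $\tau\lambda D_{J+1}\le4B$. A round has $\Lambda$ users, so the expected total cost is at most
$$Z+\Lambda(Z+8K+4B)=O(k^8J^{11})\,\lambda T .$$
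Letting $\lambda\downarrow\lambda^*$ completes the proof. ∎

## V. Extension to Noisy Reports

A different mechanism handles noisy reports and removes the dependence on $\tau$, at the price of a worse dependence on $k$.

**Theorem 8.** *Under Assumption 1, every network with $k$ stochastic links satisfies*
$$\mathrm{PoS}\le784k\,\big(16k(k+1)\big)^k .$$

For $S\subseteq U$, let $I_S(t)=\prod_{f\in S}X_f(t)$ and $\nu_S=EI_S(t)$. For $e\in U\setminus S$, define
$$\gamma_e(S)=\sum_{i\ge0}\rho_e^i\Pr[I_S(t+i)=1\mid I_S(t)=1],\qquad w_e(S)=\ell_e+\frac{\mu_e}{1+p_{H,e}\gamma_e(S)} .$$
For all other links, put $w_e(S)=\ell_e+M_e$. Informally, $w_e(S)$ is the cost per trip of using $e$ whenever all links of $S$ are in state H.

Let $\delta=1/(8k)$. The next two lemmas are proved in Appendices C and D.

**Lemma 9.** *For every $S$, some path $P_S$ satisfies $\nu_S\sum_{e\in P_S}w_e(S)\le8k\lambda^*$.*

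**Lemma 10.** *Let $e\in U\setminus S$ and $T\ge1/\kappa_e$. Let $Z_t\in\{0,1\}$ be determined by the records of a log before $t$. Suppose that $Z_t=1$ implies that $e$ is recorded at $t$, that $x_e(t)\le1/4$, and that $x_f(t)\ge\delta$ for all $f\in S$. Then*
$$\frac1T\sum_{t\le T}E\big[Z_t(\ell_e+M_eX_e(t))\big]\le49\,\delta^{-k}\nu_Sw_e(S).$$

*Proof of Theorem 8.* Fix $T\ge\max_e1/\kappa_e$.

*The policy.* Form a tree whose nodes are the strictly increasing chains of subsets of $U$ that start at $\{e:\pi_e>\delta\}$. It has at most $(k+1)^k$ nodes.

A node whose last set is $S$ has a path $Q$ and a *watch list* $W\subseteq Q\cap(U\setminus S)$. When it serves a user, it recommends $Q$ and records the links of $W$. Its log consists of its own records and those of its ancestors. Write $x$ for its beliefs and $x^-$ for those of its parent, with $x^-_e=\pi_e$ at the root.

Each user is first offered to the root. A node serves an offered user if $x_e\le1/4$ for all $e\in U\setminus S$. Otherwise it offers her to the child whose last set is $S\cup\{e:x_e>\delta\}$. This set is strictly larger than $S$, so every user is eventually served.

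A node never records the links of $S$, so $x=x^-$ on $S$. By induction, whenever a user is offered to it,
$$S=\{e:x_e^->\delta\}.$$
The offer is determined by the parent's log. Given that log, $x_e$ has mean $x^-_e$. By Markov's inequality, an offered user is served with conditional probability at least $1-4k\delta=1/2$, whatever the watch list.

*Choosing $Q$ and $W$.* Work from the root downwards, since descendants do not affect their ancestors. The indicator $Z^W_t$ that the node serves at $t$ depends on $W$ but not on $Q$. Define
$$a^W_e=\frac1T\sum_tE\big[Z^W_t(\ell_e+M_eX_e(t))\big].$$
Start with $Q_0=P_S$ and $W_0=P_S\cap(U\setminus S)$. Let $Q_{i+1}$ minimise $a^{W_i}(\cdot)$, and put $W_{i+1}=W_i\cap Q_{i+1}$. After at most $k$ strict decreases, $W_{i+1}=W_i$. The node adopts this list and the path $Q_{i+1}$. That path is a best response for the users it serves, so the policy is IC.

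*Cost.* Put $B_S=49\delta^{-k}\nu_S\sum_{e\in P_S}w_e(S)$. Since $Z^W_t\le\delta^{-k}\prod_{f\in S}x_f(t)$, we have $EZ^W_t\le\delta^{-k}\nu_S$. Together with Lemma 10, this gives $a^{W_0}(Q_0)\le B_S$ and $\sum_{e\in W_i}a^{W_i}_e\le B_S$ for every $i$.

For $e\notin W$, we may replace $X_e(t)$ by $x^-_e(t)$ in $a^W_e$. The conditional probability of service lies in $[1/2,1]$. Hence $a_e^{W_{i+1}}\le2a_e^{W_i}$ for $e\notin W_i$.

Every link of $Q_{i+1}$ lies in $W_{i+1}$ or outside $W_i$. Therefore
$$a^{W_{i+1}}(Q_{i+1})\le B_S+2a^{W_i}(Q_{i+1})\le B_S+2a^{W_i}(Q_i).$$
The node thus costs at most $2^{k+1}B_S$. By Lemma 9, $B_S\le392k(8k)^k\lambda^*$. Summing over the nodes proves the theorem. ∎

## VI. Conclusion

When paths overlap, hiding past reports no longer secures optimal routing. For independent two-state links with nonnegative autocorrelation, the loss is nevertheless bounded in terms of the number of stochastic links. Under exact observation it is polynomial in $k$ and $\log\tau$. It can be linear in $k$, and on very large networks it can be almost $\tau$.

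The upper bounds use no graph structure, so they hold for any family of feasible link sets. We have not determined the optimal exponent of $k$. It also remains open whether a polynomial in $k$ alone suffices, whether the polynomial bound extends to noisy reports, and whether such policies can be found efficiently.

## Appendix A: Proof of Proposition 3

Let $k=2m$, $n=8m^3(m+2)$ and $\varepsilon_j=2/(j+2)$. A safe link of cost 1 joins the origin to the destination. Branch $j\le m$ consists of a link $b_j$, followed by either a link $d_j$ or a bypass of cost 2.

All stochastic links have $\ell=0$ and $\kappa=n^{-2}$. Link $b_j$ has $\pi=1-\varepsilon_j$ and $M=1$. Link $d_j$ has $\pi=1/n$ and $M=\varepsilon_jn^3$, so its $\mu$ equals $\varepsilon_j/\kappa$. We can take $\tau=n^3$.

*IC policies.* A path with a bypass is strictly dominated by the safe link. So bypasses are used $o(T)$ times in expectation.

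Apart from the links $d_j$, a user pays at least 1 unless she crosses some $b_j$ in state L. When a spell of $b_j$ is first used, it has state L with probability $\varepsilon_j$, and its remaining length is independent with mean $1/\kappa$. The expected number of such crossings is thus at most $(\varepsilon_j/\kappa)R_{b_j}$.

By Lemma 1(b), link $d_j$ costs at least $(\varepsilon_j/\kappa)R_{d_j}$. Since $R_{b_j}\le R_{d_j}+o(T)$, we get $\lambda_{IC}\ge1$.

*An unconstrained policy.* Restart every $n^2$ slots, and divide each such period into $n$ rounds of $n$ slots. Begin each round by inspecting every $b_j$ through its bypass. Select the largest $j$ found in state L, and use $b_jd_j$ for the rest of the round. Use the safe link instead if there is no such $j$, or if some $d_i$ has been seen in state H in this period.

Let $Y(t)$ be the largest $j$ with $b_j$ in state L, or $0$ if there is none. Then
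$$p_0:=\Pr[Y=0]=\frac2{(m+1)(m+2)},\qquad p_j:=\Pr[Y=j]=\frac{2(j+1)}{(m+1)(m+2)} .$$
Inspections cost at most $3m/n$ per slot. Some $b_i$ is redrawn in a given round with probability at most $m/n$. Each $d_i$ visits H in a period with probability at most $2/n$. Excluding the links $d_j$, the cost per slot is thus at most $p_0+6m/n$.

By stationarity, $Y$ enters $j$ at the rate at which it leaves $j$. This rate is at most $p_j\kappa(1+\sum_{i>j}\varepsilon_i)$. Some $b_i$ is redrawn during the inspections of a period with probability at most $m^2/n$. So $j$ is selected during a period with probability at most
$$p_j\Big(2+\sum_{i>j}\varepsilon_i\Big)+\frac{m^2}n .$$
This event is independent of $d_j$, whose hazard is paid at most once per period. The cost of $d_j$ per slot is therefore at most $2\varepsilon_j$ times this probability.

Finally, $\varepsilon_jp_j\le4/((m+1)(m+2))$ and $\sum_j(2+\sum_{i>j}\varepsilon_i)\le4m$. Hence
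$$\lambda^*\le\frac{2+32m}{(m+1)(m+2)}+\frac{8m^3}n\le\frac{33}{m+2}.\qquad∎$$

## Appendix B: Proof of Proposition 4

For a large integer $\sigma$, put
$$g=\lceil3\log_2\sigma\rceil,\quad\varepsilon=\frac1{16g},\quad G=\Big\lfloor\frac\sigma{200g^2}\Big\rfloor,\quad w=\Big\lceil\sigma\ln\frac1\varepsilon\Big\rceil,\quad z=\ln(4wg^2G^2),\quad F=\frac{8wz}G .$$
Then $F=O(\log^4\sigma)$. All stochastic links will have $\ell=0$ and $\kappa=1/\sigma$.

*The network.* Take a complete $\sigma$-ary tree of depth $gG$. Call its vertices at depths divisible by $g$ *stations*. They cut each root-to-leaf branch into $G$ *stretches* of $g$ edges.

For each tree edge, create a separate *tree link* with $\pi=1-\varepsilon$ and $M=2/G$. Add a free link to its tail from the last station above the edge. Add free links from its head to all stations at the next station depth that lie below the edge. Travelling from the root to a leaf thus means taking one tree link from each stretch of that leaf's branch. Join each leaf to the destination by $g$ parallel *gates*, each with $\pi=1/2$ and $M=2F$.

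Make copies $1,\dots,\sigma$ of this structure. Copy 0 is a root joined to the destination by a link of cost 1. Join the origin to every root by a free link. From the head of each tree link, add *exits* of cost $1/\sigma$ to the roots of all lower copies. The network is acyclic, and all switching probabilities are at least $1/(16g\sigma)$.

*IC policies.* A path with an exit is strictly dominated by going straight to its last root. So exits have zero frequency.

Call a leaf *rich* at $t$ if more than $G/2$ links of its branch are in state L. An exit-free path costs at least 1, excluding gates, unless it ends at a rich leaf. Let $N_t$ be the number of distinct gates used during $(t-w,t]$.

Condition on the policy's coins and on all states up to $t-w$. The link trajectories remain independent. Each tree link is in state L at $t$ with probability at most $\varepsilon+\rho^w\le2\varepsilon$.

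Reveal all gate trajectories. Then follow the interval up to its first exit. Whenever a leaf is used, reveal the trajectories on its branch. The newly revealed links form a contiguous segment, chosen independently of their own states.

For a fixed piece of length $i$ of such a segment, the number $Y$ of its links in state L at $t$ satisfies $E\exp(Y)\le\exp(4\varepsilon i)$. Take a union bound over at most $wg^2G^2$ pieces. With probability at least $3/4$, every piece has $Y\le4\varepsilon i+z$.

If no exit occurs, a branch used at $t$ is a union of at most $N_t$ pieces. It then has at most $G/4+zN_t$ links in state L, and so is rich only if $N_t>G/(4z)$. Up to a term whose time average vanishes, the expected cost at $t$ excluding gates is therefore at least
$$\frac34-\frac{4z}GEN_t .$$

By concavity, $1-\rho^a\ge\min(a,w)/(2w)$. So the renewal sums of the gates total at least $\sum_tN_t/(2w)$. By Lemma 1(b), the gates cost at least
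$$\frac F{2w}\sum_tEN_t=\frac{4z}G\sum_tEN_t .$$
Hence $\lambda_{IC}\ge3/4$.

*An unconstrained policy.* Use $\sigma$ phases of $\lfloor\sigma/4\rfloor$ slots, and then restart. Phase $i$ searches copy $i$ from its root. In each slot, inspect one new child edge of the current vertex. If it is in state L, accept it and descend.

The user crosses the completed stretches and the inspected link. She then exits to copy $i-1$ and drives to the leaf found there. Once the search has reached a leaf, users go directly to copy $i-1$.

In each stretch, take an accepted link not yet seen in state H, or any accepted link if all have been. Take a gate not yet seen in state H. Replace copy $i-1$ by copy 0 if it has no found leaf or no such gate.

Inspections succeed independently with probability $\varepsilon$, and $\varepsilon\lfloor\sigma/4\rfloor\ge2gG$. By a Chernoff bound, a search fails with probability at most $1/\sigma$. All gates of a leaf visit H within a phase with probability at most $(5/8)^g\le1/\sigma$. All accepted links of a stretch are redrawn within $\sigma/2$ slots of their inspections with probability at most $2^{-g}\le1/\sigma$. These events, the first phase and the exits contribute $O(1/\sigma)$ per slot.

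Inspections cost at most $2/G$ per slot. First sightings of H cost at most $2g$ per copy on accepted links, and at most $2gF$ per copy on gates. Thus $\lambda^*=O(\log^5\sigma/\sigma)$. Taking the largest $\sigma$ with $16g\sigma\le\tau$ proves the proposition. ∎

## Appendix C: Proof of Lemma 9

Fix a policy of cost $\lambda$. Let $q_e$ be its steady-state probability of using $e$ given $I_S=1$. Every link pays at least $\nu_Sq_e\ell_e$ per slot, and each $e\in S$ pays a further $\nu_Sq_eM_e$ at least.

Now let $e\in U\setminus S$, and write $p=p_{H,e}$ and $\gamma=\gamma_e(S)$. Condition on the redraw times of $e$. Each report multiplies the odds of H by at least $1-p$. After $i$ reports in a spell, the probability of H is therefore at least $\pi_e(1-p)^i$. Also,
$$\sum_{i<n}(1-p)^i\ge\frac n{1+pn},$$
and the right side increases with $n$.

Let $N_t$ count the slots up to $T$ that lie in the spell containing $t$ and have $I_S=1$. Keeping only the uses in such slots gives
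$$E\sum_{t\le T}\mathbf 1\{e\in A_t\}X_e(t)\ge\pi_e\,E\sum_{t\le T}\frac{\mathbf 1\{e\in A_t\}I_S(t)}{1+pN_t}.$$
The redraws of $e$ are independent of $I_S$, so $E[I_S(t)N_t]\le2\gamma\nu_S$. By the Cauchy–Schwarz inequality, the long-run cost of $e$ beyond $\ell_e$ is at least
$$\frac{\nu_Sq_e^2\mu_e}{1+2p\gamma}.$$

Call $e\in U\setminus S$ *rare* if $q_e<1/(2k)$. The bounds above give
$$\nu_S\sum_{e\text{ not rare}}q_ew_e(S)\le4k\lambda .$$
A path drawn from the steady state given $I_S=1$ avoids all rare links with probability at least $1/2$. Hence some path has weight at most $8k\lambda/\nu_S$. There are finitely many paths, so we may let $\lambda\downarrow\lambda^*$. ∎

## Appendix D: Proof of Lemma 10

Drop the index $e$, and write $p=p_{H,e}$, $\gamma=\gamma_e(S)$ and $\nu=\nu_S$. Since $Z_t\le\delta^{-k}\prod_{f\in S}x_f(t)$ and beliefs have product form,
$$EZ_t\le\delta^{-k}\nu,\qquad E[Z_tX_e(t)]\le\delta^{-k}\nu\pi.\tag{7}$$

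For a configuration $\xi$ of the links in $S$, define
$$g(\xi)=\frac1\gamma\sum_{i\ge0}\rho^i\Pr[I_S(t+i)=1\mid X_S(t)=\xi].$$
Then $g\ge I_S$, $Eg=\nu/(\kappa\gamma)$ and $\rho E[g(X_S(t+1))\mid X_S(t)]\le g(X_S(t))$.

Let $\varphi_t$ and $\varphi'_t$ be the posterior means of $g(X_S(t))$ before and after the records of slot $t$. Let $x_t$ and $x'_t$ be the corresponding beliefs about $e$. Let $V_t$ be the conditional variance of $x'_t$ given the log before $t$, and put $\Psi_t=x_t(1-x_t)\varphi_t$.

From $x_{t+1}=\rho x'_t+\kappa\pi$ and $\rho\varphi_{t+1}\le\varphi'_t$ we obtain
$$\Psi_{t+1}\le x'_t(1-x'_t)\varphi'_t+\kappa(x'_t+\pi)\varphi_{t+1}.$$
Given the log before $t$, the variables $x'_t$ and $\varphi'_t$ are independent, because they concern different links. The first term therefore has mean $E\Psi_t-E[V_t\varphi_t]$. By the product form, the second has mean $2\kappa\pi Eg=2\pi\nu/\gamma$. Since $\Psi_1\le\pi\nu/(\kappa\gamma)$ and $T\ge1/\kappa$, summing gives
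$$\frac1T\sum_tE[V_t\varphi_t]\le\frac{3\pi\nu}\gamma.\tag{8}$$

Suppose $Z_t=1$, so that $\varphi_t\ge\delta^k$. If $x_tp<p_{L,e}$, then $Mx_t\le c_ep_{L,e}\le\ell$. Otherwise a hazard, which has probability at least $x_tp$, raises the belief from at most $1/4$ to at least $1/2$. Then $V_t\ge x_tp/16$. In both cases,
$$Mx_t\le\ell+16MV_t/p .$$

Combining this with (7) and (8), the average in the lemma is at most
$$\delta^{-k}\nu\Big(2\ell+\mu\min\Big\{1,\frac{48}{p\gamma}\Big\}\Big)\le49\,\delta^{-k}\nu\,w_e(S).\qquad∎$$
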